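# THE MINIMAX RISK FOR A BOUNDED NORMAL MEAN THROUGH THE SIXTH ORDER

Claude

*Autonomous unpublished manuscript*

Let $\rho(m)$ be the minimax quadratic risk for the mean of one $N(\theta,1)$ observation when $|\theta|\le m$. Bickel and Levit showed that $\rho(m)=1-\pi^2/m^2+o(m^{-2})$. We prove that, as $m\to\infty$,
$$\rho(m)=1-\frac{\pi^2}{(m+\kappa)^2}+\frac{\pi^4\beta}{2(m+\kappa)^5}+O(m^{-7}).$$
The constants $\kappa\ge1+\pi/2$ and $\beta$, which we characterize but do not evaluate, come from the limit of the least favorable priors near an endpoint. We construct priors and estimates that are optimal to this order. We also show that, inside the interval, the exact minimax estimate differs from a tangent rule by an amount decaying faster than any power of the distance to the endpoints. The risk expansion is carried to the same order for balls of any fixed dimension.

## 1. Introduction

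When a normal mean is confined to $[-m,m]$, the minimax estimate is Bayes for a prior with finitely many atoms. This prior is known explicitly only for small $m$ (Casella and Strawderman, 1981). For large $m$, Bickel (1981) and Levit (1980) found the term $-\pi^2/m^2$ of the risk. Vector means are treated by Bickel and by Berkhin and Levit (1980). Later work gives bounds and algorithms for finite $m$ (Donoho, Liu and MacGibbon, 1990; Levit, 2010; Montiel Olea and Zubova, 2026) and bounds on the number of atoms (Barletta and Dytso, 2026). We know of no published expansion of the risk beyond order $m^{-2}$.

In Section 2 we obtain the next four terms, with remainder $O(m^{-7})$. They are determined by two functionals of one discrete measure on the half-line. In Section 3 we do the same for a ball in fixed dimension $p$. The same measure determines all the coefficients there, including those caused by the curvature of the boundary.

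The proof has two steps. First we show that the square root of the least favorable marginal density approaches a cosine faster than any power of the distance to the endpoints. Each endpoint therefore acts as a short-range potential in a Schrödinger equation. We then build from this potential a prior and an estimate whose risks differ by the square of a perturbation of size $m^{-2}$, multiplied by the probability $m^{-3}$ of being near an endpoint.

Several ideas are borrowed. We use the identities of Brown (1971) and Stein (1981) as Bickel does. The link with positive solutions of Schrödinger's equation appears in Levit (1985), and differential inequalities for the bias go back to Hodges and Lehmann (1951). The first step is an energy estimate of Caccioppoli type. Its closest relative is Proposition 7 of Li (2026), which concerns Gaussian channel capacity and also applies the optimality condition with a localizing weight. The roles of $\kappa$ and $\beta$ parallel those of the scattering length and effective range in Bethe (1949).

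## 2. The one dimensional case

Let $X$ be $N(\theta,1)$ and let $\phi$ be the standard normal density. Write $R(\theta,\delta)=E_\theta(\delta-\theta)^2$, and $r(G)$ for the Bayes risk of a prior $G$. We take the following facts from Bickel (1981, Section 2). The least favorable prior $G_m^0$ on $[-m,m]$ is unique and symmetric. Its Bayes estimate $\delta_m^0$ is minimax and has risk $\rho(m)$ on the support of $G_m^0$. Finally,
$$k=k_m=\tfrac12\{1-\rho(m)\}^{1/2}\quad\text{satisfies}\quad 0<k\le \pi/(2m).$$

Call a function of $z$ *rapidly decreasing* if it and all its derivatives are $O(z^{-j})$ as $z\to+\infty$, for every $j$. For a measure $H$ on $[0,\infty)$ with $0<\phi*H<\infty$, put
$$f_0=\phi*H,\qquad u_0=f_0^{1/2},\qquad V=u_0''/u_0 .$$

**PROPOSITION 2.1.** *There is exactly one $H$ such that*

(a) *$u_0(z)-(z+\kappa)$ is rapidly decreasing for some constant $\kappa$;*

(b) *$\phi*V\le0$ on $[0,\infty)$, with equality on the support of $H$.*

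*Its support is locally finite, and $\kappa\ge1+\pi/2$.*

For this $H$ we write $y=z+\kappa$ and define
$$\beta=\int_{-\infty}^\infty (f_0-y_+^2)\,dz .$$

**THEOREM 2.1.** *As $m\to\infty$,*
$$\rho(m)=1-\frac{\pi^2}{(m+\kappa)^2}+\frac{\pi^4\beta}{2(m+\kappa)^5}+O(m^{-7}).\tag{2.1}$$
*Moreover, for continuous $F$ of compact support,*
$$\frac{4m^3}{\pi^2}\int F(\theta+m)\,G_m^0(d\theta)\to\int F\,dH.\tag{2.2}$$

**THEOREM 2.2.** (a) *The Bayes risk of the normalized prior (2.12) and the maximum risk on $[-m,m]$ of the estimate (2.16) are both $\rho(m)+O(m^{-7})$.*

(b) *For each $j$ there is a constant $C_j$ such that, for all large $m$,*
$$|\delta_m^0(x)-x+2k_m\tan(k_mx)|\le C_j(m-|x|)^{-j},\qquad |x|\le m-1 .$$

**PRELIMINARIES.** Throughout, $m$ is large, and $c,C$ denote positive constants independent of $m$.

If $X$ is $N_p(\theta,I)$ and has marginal density $u^2$ under $G$, Brown's identity states that
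$$r(G)=p-4\int\|\nabla u\|^2.\tag{2.3}$$
If $\mathbf B$ is a locally Lipschitz vector field with derivatives of polynomial growth, Stein's identity states that
$$R(\theta,x+2\mathbf B)=p+4E_\theta\{\operatorname{div}\mathbf B+\|\mathbf B\|^2\}.\tag{2.4}$$

Next, let $\mu$ be a signed measure and $b$ a smooth function, both of polynomial growth, and let $F=\phi*\mu$. Expand $b$ about $x$, and note that $x^n\phi(x)$ is a linear combination of $\phi,\dots,\phi^{(n)}$. This gives
$$\phi*(b\mu)(x)=b(x)F(x)+\sum_{n=1}^{N-1}\sum_{i=0}^nc_{ni}b^{(n)}(x)F^{(i)}(x)+\int b_N(x,\theta)\phi(x-\theta)\,\mu(d\theta),\tag{2.5}$$
where the $c_{ni}$ are universal and $b_N$ is the Taylor remainder of order $N$.

Finally, on an interval of unit length and for $n<N$, the Gagliardo–Nirenberg inequality (Nirenberg, 1959) reads
$$\|F^{(n)}\|_\infty\le C\|F\|_2^{1-\vartheta}\|F^{(N)}\|_\infty^{\vartheta}+C\|F\|_2,\qquad \vartheta=\frac{2n+1}{2N+1}.\tag{2.6}$$

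We begin with the exact solution. Put $f=\phi*G_m^0$, $u=f^{1/2}$, $q=f'/f$ and $d=m-|x|$. Then $\delta_m^0=x+q$. Let
$$V_m=u''/u+k^2=q'/2+q^2/4+k^2 .$$
By (2.4), $R(\cdot,\delta_m^0)=\rho(m)+4\phi*V_m$. Hence
$$\phi*V_m\le0\ \text{ on }[-m,m],\qquad \phi*V_m=0\ \text{ on the support of }G_m^0.\tag{2.7}$$

**LEMMA 2.1.** *We have $|q|\le C$ on $[-m-1,m+1]$, and $0\le q(x)+x+m\le C$ for $x\le-m$. For $n\ge1$, $|q^{(n)}|\le C_n$ everywhere. For $D\ge1$,*
$$\int_{d\ge D}q^2\le C/D.\tag{2.8}$$

PROOF. Since $1+q'$ is a posterior variance, $q'\ge-1$. Thus (2.7) gives $\phi*(q^2)\le2$ on $[-m,m]$. The bound $q'\ge-1$ also implies that $|q|\ge|q(x)|-1$ on one of the two unit intervals ending at $x$. These two facts prove the first assertion.

For $|x|\le m$ it follows that
$$E(e^{\pm(\theta-x)}\mid x)=e^{1/2}f(x\pm1)/f(x)\le C .$$
For $x\le-m$, the posterior law of $\theta+m\ge0$ is stochastically smaller than it is at $x=-m$, so its moments are bounded. Now $x+q$ is the posterior mean, and its derivatives are posterior cumulants. This and symmetry prove the next two assertions.

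The odd function $Q=\phi*q$ satisfies $2Q'\le-\phi*(q^2)\le-Q^2$ on $[-m,m]$. Hence $0\le Q(D-m)\le2/D$, and
$$\int_{D-m}^{m-D}\phi*(q^2)\le4Q(D-m)\le8/D .$$
Fubini's theorem gives (2.8) for $D\le m-1$. The remaining values of $D$ follow by monotonicity. □

Let $\psi(x)=k\tan kx$ and $\zeta=q/2+\psi$. Since $km\le\pi/2$, on $|x|<m$ we have
$$\cos kx\ge2kd/\pi,\qquad|\psi|\le\pi/(2d),\qquad V_m=\zeta'+\zeta^2-2\psi\zeta.\tag{2.9}$$
Because $\psi'=k^2+\psi^2$, every derivative of $\zeta$ is bounded on $\{d\ge1\}$, uniformly in $m$. The next lemma contains Theorem 2.2(b).

**LEMMA 2.2.** *For all $n$ and $j$, $|\zeta^{(n)}|\le C_{nj}d^{-j}$ on $\{d\ge1\}$.*

PROOF. By (2.6) it suffices to prove, for arbitrarily large $j$, that
$$\int_{d\ge D}\zeta^2\le C_jD^{-j},\qquad D\ge1.\tag{2.10}$$
This holds for $j=1$ by (2.8) and (2.9). We assume it for $j$ and deduce it for $j+\frac12$. By dyadic summation it is enough to bound the integral over $\{2D\le d\le4D\}$, where $D$ is large and $2D\le m$.

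Put $\ell=D^{1/10}$ and $\sigma=D^{-j/2-2/5}$. The set $\{x\ge0:D\le d\le2D\}$ contains an interval $J=[x_0,x_0+\ell]$ with $\int_J\zeta^2\le CD^{-j-9/10}$. Taking $N$ large in (2.6), we get $|\zeta^{(n)}|\le C_n\sigma$ on $J$. By (2.8) and Schwarz's inequality, $f\asymp f(x_0)$ on $\{D\le d\le4D\}$.

Choose $w=A\cos kx$ with $w(x_0)=u(x_0)$. Put $F=f-w^2$ and, for $|x|<m$, $\eta=u/w$. Then $\eta'/\eta=\zeta$, so on $J$
$$|V_m|+|\eta'|\le C\sigma,\qquad|\eta-1|\le C\ell\sigma,\qquad|F^{(n)}|\le C_nf(x_0)\ell\sigma.\tag{2.11}$$

We have $w^2=\phi*g$, where
$$g(\theta)=\tfrac12A^2(1+e^{2k^2}\cos2k\theta)\ge A^2e^{2k^2}(\cos^2k\theta-k^2).$$
By (2.9), $g\ge0$ on $\{d\ge2\}$. Let $\mu=G_m^0-g\,d\theta$, so that $F=\phi*\mu$. Take a smooth even $\chi\ge0$ that equals 1 on $[0,x_0]$, vanishes beyond $x_0+\ell$, and satisfies $|\chi^{(n)}|\le C_n\ell^{-n}$. By (2.7),
$$\int V_m\,\{\phi*(\chi\mu)\}=-\int(\phi*V_m)\chi g\ge0 .$$

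We expand the left side by (2.5). Since $V_m=(w^2\eta')'/(w^2\eta)$ and $w^2\eta'^2=f\zeta^2$, the leading term is
$$\int\chi V_mF=\int\chi(w^2\eta')'(\eta-\eta^{-1})=-\int\chi f\zeta^2(1+\eta^{-2})-\int\chi'w^2\eta'(\eta-\eta^{-1}).$$
The last integrand and the double sum in (2.5) vanish outside $J\cup(-J)$. By (2.11) they contribute at most $Cf(x_0)\ell\sigma^2$.

For the remainder, let $d_J$ denote distance to $J\cup(-J)$. We have $G_m^0[\theta,\theta+1]\le f(\theta)/\phi(1)$ and $|g|\le CA^2(\cos^2k\theta+k^2)$. Lemma 2.1 and (2.9) therefore give
$$|\mu|[\theta,\theta+1]\le Cf(x_0)e^{Cd_J(\theta)},\qquad|V_m(x)|\le C(1+d_J(x))^2 .$$
The Taylor remainder of $\chi$ is at most $C\ell^{-N}|x-\theta|^N$. It vanishes unless both $d_J(x)$ and $d_J(\theta)$ are at most $|x-\theta|$. Its contribution is thus at most
$$Cf(x_0)\ell^{-N}\int e^{-d_J(x)^2/4}dx\le Cf(x_0)\ell^{1-N}.$$

For large $N$ we conclude that
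$$\int\chi f\zeta^2\le Cf(x_0)(\ell\sigma^2+\ell^{1-N})\le Cf(x_0)D^{-j-1/2}.$$
Since $\chi f\ge cf(x_0)$ on $\{2D\le d\le4D\}$, the induction is complete. □

PROOF OF PROPOSITION 2.1 AND (2.2). *Existence.* We first show that $\kappa_m=\pi/(2k)-m\ge0$ is bounded. By (2.3) and symmetry, $\int_{-\infty}^0(u'^2-k^2u^2)=0$. Split this integral at $x_1=1-m$. By Lemma 2.1 the left part is at least $(c-Ck^2)f(x_1)$. On the right part the integrand equals $f\zeta^2-(f\psi)'$, so that part is at least
$$f(x_1)\psi(x_1)=-f(x_1)\,k\cot\{k(\kappa_m+1)\}\ge-\frac{f(x_1)}{\kappa_m+1}.$$
Hence $\kappa_m\le C$.

Let $H_m$ be the translate of $G_m^0/\{k^2f(0)\}$ to $[0,2m]$. For $1\le z\le m$,
$$(\phi*H_m)^{1/2}(z)=\frac{\sin k(z+\kappa_m)}{k}\exp\Big\{-\int_{z-m}^0\zeta\Big\}.$$
With Lemma 2.2 and symmetry, this gives $H_m[\tau,\tau+1]\le C(1+\tau)^2$. Together with Lemma 2.1 and $\int f=1$, it also gives $mf(0)\to1$. Thus $k^2f(0)\sim\pi^2/(4m^3)$.

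Every sequence $m\to\infty$ has a subsequence along which $\kappa_m\to\kappa$ and $H_m\to H$ vaguely. Then $\phi*H_m\to f_0$ locally uniformly with all derivatives. Lemma 2.2 and the last display yield (a). The functions $V_m(z-m)$ converge to $V$ and are dominated by $C(1+z^2)$. Their convolutions with $\phi$ therefore converge locally uniformly, and (2.7) yields (b).

*Bounds.* Let $H$ be any measure satisfying (a), and put $q_0=f_0'/f_0$. Then $H[\tau,\tau+1]\le C(1+\tau)^2$, and $V$ is rapidly decreasing. For $z\le0$ the posterior moments under $H$ are bounded, by stochastic monotonicity. On that half-line, therefore, $0\le q_0+z\le C$, the derivatives of $V$ grow at most polynomially, and
$$f_0(z-t)\le f_0(z)e^{-t^2/2},\qquad t\ge0 .$$
These bounds justify the integrations below.

*Uniqueness.* Suppose that $H_1$ and $H_2$ satisfy (a) and (b), with associated functions $f_i,u_i,V_i$. By (b), Fubini's theorem and integration by parts,
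$$0\le\int(V_1-V_2)(f_1-f_2)=-\int(u_1'u_2-u_1u_2')^2(u_1^{-2}+u_2^{-2}).$$
The boundary term is $(u_1'/u_1-u_2'/u_2)(f_1-f_2)$, which tends to zero at both ends. Thus $u_1/u_2$ is constant, and the constant is 1 by (a). Gaussian convolution is injective, so $H_1=H_2$. This also proves (2.2).

*The remaining assertions.* The function $\phi*V$ is analytic and tends to $+\infty$ at $-\infty$. Its zeros are therefore isolated, and the support of $H$ is locally finite.

By (b), the estimate $z+q_0(z)$ has risk at most 1 on $[0,\infty)$. Its bias is $Q(\tau)=2/(\tau+\kappa)+O(\tau^{-3})$, and the information inequality gives $Q^2+(1+Q')^2\le1$. So $Q=\sin\varphi$, where $0<\varphi\le\pi/2$ and $Q'\le\cos\varphi-1$. For $\tau>0$,
$$\{\cot(\varphi/2)+\varphi\}'=\frac{-Q'}{1-\cos\varphi}\ge1 .$$
The expression in braces is at least $1+\pi/2$ at $\tau=0$, and it equals $\tau+\kappa+o(1)$ at infinity. Hence $\kappa\ge1+\pi/2$. □

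**THE CONSTRUCTION.** The rest of the argument is the same in every dimension. We give it for $X\sim N_p(\theta,I)$ with $\|\theta\|\le m$, and write $\rho_p(m)$ for the minimax risk. Put
$$\nu=\frac{p-1}2,\qquad\lambda=\nu(\nu-1),\qquad a=\frac\nu m,\qquad L=m+a+\kappa,\qquad k_0=\frac\gamma L,$$
where $\gamma$ is the first positive zero of the Bessel function $J_{\nu-1/2}$. For Theorem 2.1, $\nu=\lambda=a=0$ and $\gamma=\pi/2$.

Let $K(s,t)$ be the density of $s=\|X\|$ when $\|\theta\|=t$. Both $s^{-2\nu}K$ and its $s$-derivative are at most $Ce^{-(s-t)^2/4}$ in absolute value. We use the coordinates
$$z=m+a-s,\qquad\tau=m-t,\qquad y=z+\kappa=L-s .$$

Let $w$ now be the multiple of $s^{1/2}J_{\nu-1/2}(k_0s)$ with $dw/ds=-1$ at $s=L$. Then
$$w''+Pw=0,\qquad P=k_0^2-\frac{\lambda}{s^2},\qquad\int_0^Lw^2ds=\frac{L^3}{2\gamma^2}.$$
For $0\le y<L$, the function $\Lambda=\log(w/y)$ is a fixed smooth function of $y/L$. It vanishes to second order at $y=0$, because $w''(L)=0$. Put $g_0(\tau)=(\tau+\kappa)^2-1$, so that $\phi*g_0=y^2$.

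Call a function $F$ on the square $|z|,|\tau|\le3m/4$ *small* if, for some fixed $n_0$,
$$|\partial_z^i\partial_\tau^nF|\le C_nm^{-2}(1+|z|+|\tau|)^{n_0}(1+|\tau|)^{-n},\qquad i=0,1,\quad n\ge0 .$$
Sums and products of small functions are small. By Taylor's theorem, so is $m^{n_0-2}\Psi(z/m,\tau/m,1/m)$ whenever $\Psi$ is smooth and vanishes to order $n_0$ at the origin.

We need two properties. They are checked at the end of this section for $p=1$, and in Section 3 for all $p$.

(i) On the square, $K(s,t)=S(z,\tau)\phi(z-\tau)$, where $S-1$ is small and
$$S=\alpha(z)\alpha^*(\tau)\{1+O(m^{-4}(1+(z-\tau)^2))\}.$$
Here $\alpha\asymp1$, $\alpha^*\asymp1$ and $\alpha=1+O(m^{-2}(1+z^2))$.

(ii) There is a function $g(t)$ with $|g|\le C(m+t)^C$ and $\int_0^\infty K(s,t)g(t)\,dt=w^2(s)$, such that $g\ge0$ for $0\le t\le m$ and $g(t)-g_0(\tau)$ is small.

Let $\chi(z)$ now be a fixed smooth function of $z/m$ with values in $[0,1]$, equal to 1 for $|z|\le m/4$ and to 0 for $|z|\ge m/2$. Let $\chi_+$ be a fixed smooth function equal to 0 for $z\le-1$ and to 1 for $z\ge0$. Our prior is spherically symmetric, and the law of $t=\|\theta\|$ is proportional to
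$$\Pi(dt)=g(t)\Big\{\frac{\chi(\tau)}{g_0(\tau)}H(d\tau)+(1-\chi(\tau))\,d\tau\Big\},\qquad0\le\tau\le m.\tag{2.12}$$
Let $h(s)=\int K(s,t)\,\Pi(dt)$. We shall approximate $h^{1/2}$ by the smooth function
$$v=u_0e^{\chi_+\Lambda}\quad(z\le0),\qquad v=w\,(u_0/y)^{\chi}\quad(z\ge0).$$
Put $W=\chi V/\alpha$ and $e=v''/v+P-W$. Then $U=s^{-\nu}v$ is smooth and positive on $R^p$, and
$$\Delta U/U=W+e-k_0^2.\tag{2.13}$$

Write $F=\mathcal O(\varepsilon)$ if $|F|\le C_j\varepsilon(1+z)^{-j}$ for $z\ge0$ and every $j$, and $|F|\le C\varepsilon(1+|z|)^C$ for $z\le0$. We use the same notation for functions of $\tau$.

**LEMMA 2.3.** *Assume* (i) *and* (ii).

(a) *$e=\mathcal O(m^{-2})$ and $\int v^2e\,ds=\mathcal E+O(m^{-4})$, where*
$$\mathcal E=\int\chi\{(f_0-y_+^2)P+f_0V\log\alpha\}\,dz=O(m^{-2}).\tag{2.14}$$

(b) *For $0\le\tau\le m$, $E_\theta W=\alpha^*(\tau)(\phi*V)(\tau)+\mathcal O(m^{-4})$, where we set $\alpha^*=1$ for $\tau>3m/4$.*

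(c) *On $z\ge-\log m$, both $h/v^2-1$ and its derivative are $\mathcal O(m^{-2})$.*

PROOF. Primes denote derivatives in $z$.

(a) For $z\ge m/4$, $e$ is $O(m^{-N})$ for every $N$. For $z\le m/4$ put $\tilde\Lambda=\chi_+\Lambda$. Then
$$f_0e=f_0(V-W+P+\tilde\Lambda'^2)+(f_0\tilde\Lambda')',$$
while the equation for $w$ reads
$$0=y^2(P+\Lambda'^2)+(y^2\Lambda')',\qquad y\ge0 .$$
In particular $e=V-W+2\Lambda'\{\log(u_0/y)\}'$ for $0\le z\le m/4$. By (i),
$$V-W=\chi V\log\alpha+\mathcal O(m^{-4})=\mathcal O(m^{-2}).$$
These formulas show that $e=\mathcal O(m^{-2})$.

Now integrate the first two displays up to $z=m/4$ and subtract. The boundary terms and the terms quadratic in $\Lambda'$ and $\tilde\Lambda'$ contribute $O(m^{-4})$. So does the replacement of $f_0e$ by $v^2e$. What remains is $\mathcal E+O(m^{-4})$.

(b) For $\tau\le3m/4$, property (i) gives
$$E_\theta W=\alpha^*(\tau)\int\phi(z-\tau)\chi V\{1+O(m^{-4}(1+(z-\tau)^2))\}\,dz .$$
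The claim follows because $V=\mathcal O(1)$ and $(1-\chi)V=\mathcal O(m^{-4})$. For larger $\tau$, both $E_\theta W$ and $\phi*V$ are $O(m^{-N})$ for every $N$.

(c) For $\tau\ge0$ put
$$b(z,\tau)=S(z,\tau)\chi(\tau)g(t)/g_0(\tau)-1,$$
which we read as $-1$ when $\tau\ge m/2$. Since $\chi(\tau)-1$ is small, $b$ obeys the bounds defining smallness for all $\tau\ge0$. We consider three ranges of $z$. The exponentially small errors below remain so after one differentiation.

If $-\log m\le z\le0$, then
$$h=f_0+\int b\,\phi(z-\tau)H(d\tau)+O(e^{-cm^2}).$$
Up to a negligible error, $h/f_0-1$ is thus the posterior mean of $b$. The derivative of that mean is $E(\partial_zb\mid z)+\operatorname{Cov}(b,\tau\mid z)$. Both are $\mathcal O(m^{-2})$, because the posterior moments are bounded. Also $v^2/f_0-1$ and its derivative are $O(m^{-2})$ in this range.

If $0\le z\le5m/8$, let $\mu=H-g_01_{\{\tau\ge0\}}d\tau$. Then
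$$\Pi-g\,dt=\chi(g/g_0)\mu-g1_{\{\tau<0\}}d\tau,$$
and therefore
$$(h-w^2)-(f_0-y^2)=\int b\,\phi(z-\tau)\,\mu(d\tau)-\int_{-3m/4}^0(Sg-g_0)\phi(z-\tau)\,d\tau+O(e^{-cm^2}).$$
The second integral and its derivative are $\mathcal O(m^{-2})$, since $Sg-g_0$ is small and $\tau\le0\le z$.

To the first integral apply (2.5), with $b(z,\cdot)$ as the multiplier. The function $\phi*\mu$ is rapidly decreasing, so the explicit terms are $\mathcal O(m^{-2})$. Splitting the remainder at $\tau=z/2$ bounds it by $Cm^{-2}(1+z)^{n_0+2-N}$, and $N$ is arbitrary. Differentiation in $z$ replaces $b$ by $\partial_zb+(\tau-z)b$, to which the same argument applies.

By the definition of $v$, the difference $(v^2-w^2)-(f_0-y^2)$ and its derivative are also $\mathcal O(m^{-2})$. Subtracting and dividing by $v^2\asymp y^2$ proves the claim in this range.

If $z\ge5m/8$, then $v=w$. The measure $\Pi-g\,dt$ is carried by $t\ge m/2$, so $s^{-2\nu}(h-w^2)=O(e^{-cm^2})$. On the other hand $s^{-2\nu}w^2\asymp m^{2-2\nu}$, with bounded logarithmic derivative. □

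We can now define the estimate. For a function $F$ of $s$ put
$$\bar F=\frac{\int v^2F\,ds}{\int v^2ds},\qquad TF(s)=\frac1{v^2(s)}\int_0^sv^2(\bar F-F)=-\frac1{v^2(s)}\int_s^\infty v^2(\bar F-F).\tag{2.15}$$
Let $\omega=(1+z_+)^{-4}$. Since $\|X\|\ge\|\theta\|$ with probability at least $\frac12$, we have $E_\theta\omega\ge\frac12(2+\tau)^{-4}$. By Lemma 2.3(b) and Proposition 2.1(b), there is a constant $C_1$ such that $W_1=W-C_1m^{-4}\omega$ satisfies $E_\theta W_1\le0$ for all $\|\theta\|\le m$. Put
$$e_1=e+C_1m^{-4}\omega,\qquad B_1=Te_1,\qquad B_2=T(2B_1^2),$$
and define
$$\delta_m(x)=x+2\nabla\log U(x)+2\{B_1(s)+B_2(s)\}\frac xs,\qquad s=\|x\|.\tag{2.16}$$

**LEMMA 2.4.** *Assume* (i) *and* (ii). *The Bayes risk of the normalized prior (2.12), the maximum risk of (2.16) on the ball, and hence $\rho_p(m)$, are all equal to*
$$p-\frac{4\gamma^2}{(L+\mathcal E)^2}+O(m^{-7}).$$

PROOF. We have $\int v^2ds=L^3/(2\gamma^2)+O(1)$. By Lemma 2.3(a), the asserted value is therefore $p-4(k_0^2-\bar e)+O(m^{-7})$.

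*The prior.* The marginal density of $X$ is proportional to $s^{-2\nu}h$. Use (2.3), integrate by parts on $R^p$, and insert (2.13). This gives
$$\frac{p-r}{4}\int h=\frac14\int h\Big\{\Big(\log\frac h{v^2}\Big)'\Big\}^2+k_0^2\int h-\int he-\int E_\theta W\,d\Pi,$$
where $r$ is the Bayes risk.

On $z<-\log m$, the logarithmic derivative is at most $C(m+|z|)$ in absolute value. By the Gaussian tail of $h$, this region contributes $O(m^{-N})$, for every $N$, to each integral involving $h$. Lemma 2.3(a) and (c) now show that the first term on the right is $O(m^{-4})$, and that
$$\int he=\int v^2e+O(m^{-4}),\qquad\int h=\int v^2+O(1).$$
The last term is $O(m^{-4})$ by Lemma 2.3(b). Indeed, $\phi*V$ vanishes on the atoms of $\Pi$, and it is $O(m^{-N})$ on the support of the continuous part. Dividing by $\int h\asymp m^3$ gives $r=p-4(k_0^2-\bar e)+O(m^{-7})$.

*The estimate.* Write $F\prec\varepsilon$ if $|F|\le C\varepsilon\,\omega\,(1+z_-)^C$, where $z_-=\max(-z,0)$. We claim that
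$$F\prec\varepsilon\quad\text{implies}\quad\bar F=O(\varepsilon m^{-3})\ \text{ and }\ (TF)^2\prec\varepsilon^2.\tag{2.17}$$
The first conclusion holds because $\int v^2|F|\le C\varepsilon$. For the second there are three cases.

- For $0\le z\le m/2$ we have $v\asymp1+z$, and the second form of $T$ in (2.15) gives $|TF|\le C\varepsilon(1+z)^{-2}$.
- For $z\le0$, the same form and the bound $f_0(z-t)\le f_0(z)e^{-t^2/2}$ give $|TF|\le C\varepsilon(1+|z|)^C$.
- For $z\ge m/2$ we have $v\asymp m(s/m)^\nu$, and the first form gives $|TF|\le C\varepsilon m^{-3}s\le C\varepsilon m^{-2}$.

This proves (2.17). Since $e_1\prec m^{-2}$, it follows that
$$B_1^2\prec m^{-4},\qquad\overline{B_1^2}=O(m^{-7}),\qquad B_2^2\prec m^{-8}.$$
Also $\bar e_1=\bar e+O(m^{-7})$.

Put $B=B_1+B_2$. It is $O(s)$ at the origin, and it and its derivative grow at most polynomially, so (2.4) applies. Using (2.13) and $v^{-2}\partial_s(v^2TF)=\bar F-F$, we obtain
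$$\begin{aligned}\tfrac14\{R(\theta,\delta_m)-p\}&=E_\theta\{\Delta U/U+v^{-2}\partial_s(v^2B)+B^2\}\\&=E_\theta\{W_1-k_0^2+\bar e_1+2\overline{B_1^2}-2B_1^2+(B_1+B_2)^2\}\\&\le-k_0^2+\bar e_1+2\overline{B_1^2}+2E_\theta B_2^2\\&=-k_0^2+\bar e+O(m^{-7}),\end{aligned}$$
uniformly for $\|\theta\|\le m$. The lemma follows because $r\le\rho_p(m)\le\sup_{\|\theta\|\le m}R(\theta,\delta_m)$. □

PROOF OF (2.1) AND THEOREM 2.2(a). For $p=1$ we have $K(s,t)=\phi(s-t)+\phi(s+t)$. So (i) holds with $S=1+e^{-2st}$ and $\alpha=\alpha^*=1$.

Here $w=k_0^{-1}\cos k_0s$. For (ii) put $Y=k_0(\tau+\kappa)$ and
$$g=\frac{1-e^{2k_0^2}\cos2Y}{2k_0^2}.$$
As in Lemma 2.2, $\int Kg\,dt=w^2$. For $0\le\tau\le m$ we have $\sin Y\ge2k_0\kappa/\pi\ge k_0$, and hence $g\ge0$. The function $2k_0^2(g-g_0)$ is smooth in $(k_0,Y)$ and vanishes to fourth order at the origin, so $g-g_0$ is small.

Lemma 2.4 therefore applies, with $L=m+\kappa$ and $\mathcal E=\pi^2\beta/(4L^2)+O(m^{-4})$. Expanding $(L+\mathcal E)^{-2}$ gives (2.1). □

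## 3. The *p* variate case

Fix $p$. We keep the notation $\nu=(p-1)/2$, $\lambda=\nu(\nu-1)$ and $\gamma$. Bickel's Theorem 3.1 gives $\rho_p(m)=p-4\gamma^2m^{-2}+o(m^{-2})$. To continue this expansion we need two more functionals of the measure $H$ of Proposition 2.1:
$$\beta_1=\int y\,(f_0-y_+^2)\,dz,\qquad\beta_2=\int z^3Vf_0\,dz .$$

**THEOREM 3.1.** *For fixed $p$, as $m\to\infty$,*
$$\rho_p(m)=p-\frac{4\gamma^2}{M^2}+O(m^{-7}),\tag{3.1}$$
*where*
$$M=m+\kappa+\frac\nu m+\frac{(\gamma^2-\lambda)\beta}{(m+\kappa)^2}-\frac{\nu\kappa}{2m^2}-\frac1{m^3}\Big\{\frac{\nu(\nu+1)}2+2\lambda\beta_1+\frac{\nu\beta_2}3\Big\}.\tag{3.2}$$
*The normalized prior (2.12) and the estimate (2.16) attain (3.1).*

NOTES.

1) Through the fourth order only $\kappa$ is needed:
$$\rho_p(m)=p-\frac{4\gamma^2}{m^2}+\frac{8\gamma^2\kappa}{m^3}+\frac{4\gamma^2(p-1-3\kappa^2)}{m^4}+O(m^{-5}).$$
The constant $\beta$ enters at order $m^{-5}$, and $\beta_1,\beta_2$ enter at order $m^{-6}$.

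2) For $p=3$ we have $\gamma=\pi$ and $\lambda=0$, so that
$$M=m+\kappa+\frac1m+\frac{\pi^2\beta}{(m+\kappa)^2}-\frac\kappa{2m^2}-\frac{1+\beta_2/3}{m^3}.$$

The optimality of $H$ lets us evaluate two of the integrals that arise from (2.14).

**LEMMA 3.1.** *We have $\int zVf_0\,dz=-1$ and $\int z^2Vf_0\,dz=\kappa$.*

PROOF. By Proposition 2.1(b), $\int V\,\{\phi*(\tau^nH)\}=0$ for every $n$. The case $n=0$ gives
$$0=\int u_0u_0''=\kappa-\int(u_0'^2-1_{\{z>0\}}).$$
Since $Vf_0'=(u_0'^2)'$, we obtain $\int Vf_0'=1$ and $\int zVf_0'=-\kappa$.

Let $F=\phi*(\tau H)=zf_0+f_0'$. The case $n=1$ now gives the first assertion. For $n=2$, note that $\phi*(\tau^2H)=zF+F'$. Each positive atom of $H$ is a local maximum of $\phi*V$, so
$$\int VF'=-\int\tau\,(\phi*V)'\,dH=0 .$$
Hence $\int zVF=0$, which is the second assertion. □

PROOF OF THEOREM 3.1. We verify (i) and (ii), and then compute $\mathcal E$.

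*Property* (i). The noncentral chi density is
$$K(s,t)=(s/t)^\nu\phi(s-t)\,\mathcal I(st),\qquad\mathcal I(x)=(2\pi x)^{1/2}e^{-x}I_{\nu-1/2}(x),$$
where $I_{\nu-1/2}$ is the modified Bessel function. Its classical expansion gives $\mathcal I(x)=1-\lambda/(2x)+O(x^{-2})$. The expansion holds in a complex sector and so may be differentiated (Watson, 1944, Section 7.23).

Put $F(s)=\nu\{\log(s/m)-(s-m)/m\}$. Since $z-\tau=a-(s-t)$,
$$S=\exp\{F(s)-F(t)+a^2/2\}\,\mathcal I(st).$$
The exponent is a smooth function of $(z/m,\tau/m,1/m)$ that vanishes to second order at the origin. The derivatives of order $n$ of $\mathcal I(st)-1$ are $O(m^{-2-n})$ on the square. Hence $S-1$ is small. The identity
$$\frac2{st}=\frac1{s^2}+\frac1{t^2}-\frac{(s-t)^2}{s^2t^2}$$
gives the factorization required in (i), with
$$\begin{aligned}\log\alpha&=F(s)-\frac\lambda4(s^{-2}-m^{-2})\\&=-\frac{\nu z^2}{2m^2}+\frac{\nu(\nu+1)z}{2m^3}-\frac{\nu z^3}{3m^3}+O\Big(\frac{1+z^4}{m^4}\Big).\end{aligned}\tag{3.3}$$

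*Property* (ii). As a function on $R^p$, $s^{-\nu}w$ is a multiple of the Fourier transform of the uniform distribution on the sphere of radius $\gamma/L$. Thus
$$s^{-2\nu}w^2(s)=L^{2-2\nu}\int e^{i\xi\cdot x/L}\,\Omega(d\xi)$$
for a fixed finite, spherically symmetric measure $\Omega$ of compact support. Define
$$g(t)=t^{2\nu}L^{2-2\nu}\int e^{\|\xi\|^2/(2L^2)}e^{i\xi\cdot\theta/L}\,\Omega(d\xi),\qquad t=\|\theta\| .$$
Then $|g|\le C(m+t)^C$ and $\int Kg\,dt=w^2$. For $|\tau|\le3m/4$ we have $g-g_0=m^2\Psi(\tau/m,1/m)$, with $\Psi$ smooth.

Fix $\tau$ and expand the first exponential. With primes now denoting derivatives in $t$,
$$\begin{aligned}g&=w^2-\tfrac12(w^2)''+\nu(w^2/t)'+O(m^{-2})\\&=(L-t)^2-1-2a(L-t)+O(m^{-2})\\&=g_0(\tau)+O(m^{-2}).\end{aligned}$$
This holds for every fixed $\tau$, so $\Psi$ vanishes to fourth order at the origin. Hence $g-g_0$ is small.

For $0\le t\le m$ we also have
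$$t^{-2\nu}(g-w^2)=O(L^{-2\nu}),\qquad t^{-2\nu}w^2\ge cL^{-2\nu}(L-t)^2 .$$
Thus $g\ge0$ for $C\le\tau\le m$. For $0\le\tau\le C$ we have $g=g_0+O(m^{-2})>0$, because $\kappa>1$.

*The value of $\mathcal E$.* On the support of $\chi$,
$$P=\frac{\gamma^2-\lambda}{L^2}-\frac{2\lambda y}{L^3}+O(y^2m^{-4}).$$
Insert this and (3.3) into (2.14), and apply Lemma 3.1. The result is
$$\mathcal E=\frac{(\gamma^2-\lambda)\beta}{L^2}-\frac{2\lambda\beta_1}{L^3}-\frac{\nu\kappa}{2m^2}-\frac{\nu(\nu+1)}{2m^3}-\frac{\nu\beta_2}{3m^3}+O(m^{-4}).$$
So $L+\mathcal E=M+O(m^{-4})$, and Lemma 2.4 completes the proof. □

Two questions are left open. Our prior keeps the atoms of $H$ at fixed distances from the boundary, and a term of order $m^{-7}$ would presumably depend on how the optimal atoms move with $m$. We have not proved that such a coefficient exists. Also, the constants in our remainder depend on $p$, so Theorem 3.1 does not cover dimensions that grow with $m$.
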